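# The Depth–Degree Trade-off of Graph Unpooling on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unpooling layer of Guo, Zou and Lerman generates every connected $N$-node graph in about $\log_2N$ layers. We study how small the degrees of the intermediate graphs can be. For almost every cubic graph, every way of generating it in $\log_2N+O(1)$ layers reaches maximum degree $\Theta(\sqrt N)$. With $\lceil\lambda\log_2N\rceil$ layers, for fixed $\lambda\ge1$, the best exponent of $N$ lies between $\frac14+c\,16^{-\lambda}$ and $\frac14+C\lambda^216^{-\lambda}$. Thus unpooling attains the twin-width exponent $\frac14$ of these graphs exactly when its depth is superlogarithmic. We prove the corresponding results for random regular graphs of every fixed degree $d\ge3$.

## 1 INTRODUCTION

A coarse-to-fine generator builds a graph through a series of smaller graphs and passes messages on each of them. The unpooling layer of Guo et al. (2022) enlarges a graph by splitting nodes in two. It preserves connectivity by a local rule: the two children of a node must be adjacent or share a neighbor. Guo et al. prove that $\lceil\log_2(N/3)\rceil$ such layers produce any connected $N$-node graph from three nodes.

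This depth is optimal, since a layer at most doubles the number of nodes. However, the theorem gives no control over the intermediate graphs. A target of degree three may be produced through graphs of degree about $\sqrt N$. We ask whether better choices, or more layers, can avoid this.

### 1.1 Related Work

**Growing and coarsening graphs.** Mertzios et al. (2021) trade the number of rounds against the number of deleted edges in a different model of graph growth. Merging nodes at distance two is also used in multilevel partitioning. There, Gottesbüren et al. (2025) calculate how sparse random graphs densify under repeated halving, assuming that the coarse graphs stay random. Our lower bounds need no such assumption and allow merges chosen with full knowledge of the graph.

**Twin-width.** If any two nodes may be merged, one pair at a time, the least achievable maximum degree is the sparse twin-width. For bounded-degree graphs it is within an additive constant of the twin-width of Bonnet et al. (2022). Bonnet et al. (2021) use parallel merges to count graphs of bounded twin-width.

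The closest work to ours is Hendrey et al. (2023). They show that almost every $d$-regular graph has sparse twin-width $N^{(d-2)/(2d-2)+o(1)}$. Their lower bound applies to unpooling, but their construction merges distant nodes and does not. For cubic graphs, this leaves the unpooling exponent anywhere in $[\frac14,\frac12]$ at every depth. We borrow two of their ideas: counting through a sparse quotient, and building node labels from subgraphs of out-degree one.

### 1.2 This Work

For almost every $d$-regular graph, with $d\ge3$ fixed, we prove the following.

- At the depth of Guo et al., the best and worst ways of generating the graph both reach degree $\Theta(\sqrt N)$.
- At depth $\lambda\log_2N$, the optimal exponent exceeds the twin-width exponent by an amount exponentially small in $\lambda$. We determine this excess up to a factor $O(\lambda^2)$.
- The excess is caused by the local connectivity rule. Without it, $O(\log\log N)$ extra layers bring the exponent within any fixed positive distance of the twin-width exponent.

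### 1.3 Structure of the Rest of the Paper

Section 2 defines the model and outlines the arguments, §3 states the results, and §4 discusses their limitations. The proofs follow in the supplementary materials.

## 2 METHODOLOGY

### 2.1 Unpooling Sequences

**Notation.** Logarithms have base 2. We fix $d\ge3$ and let $G$ be a uniformly random $d$-regular graph on $V=[N]$, where $dN$ is even. "With high probability" (w.h.p.) refers to $N\to\infty$. Set
$$\alpha=\frac{d-2}{2d-2},\qquad \kappa=(d-1)^{1/\alpha}.$$
For cubic graphs, $\alpha=\frac14$ and $\kappa=16$.

**The layer.** We ignore features. The possible outputs of the layer of Guo et al. are given by the following rules.

1. Some nodes are split into two children. Every other node is its own only child.
2. Each split node either links its children or selects an input edge incident to it. This is the *connectivity rule*.
3. For each input edge, a nonempty set of children is chosen at each end, and the two sets are joined completely. An end that selected this edge must use both children. If both ends are split, one more edge may be added between their children.

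An *unpooling sequence* for a graph starts from one node and ends with a copy of that graph. Its *depth* is the number of layers. Its *width* is the largest degree in any of its graphs. We write $\Delta_L(G)$ for the least width at depth at most $L$. Two layers produce any connected 3-node graph, so the depth of Guo et al. corresponds to $L\le\log N+2$.

**Pooling.** A *pooling* merges disjoint pairs of nodes at distance at most two, and discards loops and repeated edges. A *witness* for a nonadjacent pair is a chosen common neighbor. The pooling is *safe* if witnesses can be chosen so that no two pairs contain each other's witnesses. Every layer reverses a pooling, and every safe pooling is reversed by a layer (Lemma A.1). Our lower bounds allow all poolings, and our constructions use only safe ones.

### 2.2 Overview of the Arguments

For the lower bounds, we turn a pooling sequence of small width into a short description of $G$. The main cost of a merge is the logarithm of the size of its witness. A random graph has no short description, so many merges must have large witnesses. Such witnesses take many layers to grow, and other nodes must wait for them. The depth limits how often this can happen.

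For the upper bound, we label the nodes so that neighbors have similar labels, and merge nodes of equal label. These nodes are usually far apart, so we proceed in four steps.

**Step 1. Folding.** We reserve well-separated paths in $G$ and merge them, node by node, onto other paths. These merges are folds in the sense of Stallings (1983). They move the end of a reserved path to a prescribed place.

**Step 2. Forming hubs.** The folds create a connected set, or *hub*, for each label. We contract these sets.

**Step 3. Absorbing the other nodes.** In $k$ waves, all other nodes join the hubs of their labels.

**Step 4. Pooling the hubs.** We erase the labels one bit at a time.

## 3 THEORETICAL GUARANTEES

### 3.1 Lower Bounds on the Width

We begin with the minimum depth.

**Theorem 3.1.** *Fix $s_0\ge1$. W.h.p., $G$ has an unpooling sequence of depth at most $\log N+s_0$, and every such sequence has width $\Theta(\sqrt N)$. The implied constants depend only on $d$ and $s_0$.*

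For integers $k\ge0$ let
$$\delta(k)=\frac1{1+(d-1)+\dots+(d-1)^k},$$
and extend $\delta$ to $[0,\infty)$ by linear interpolation.

**Theorem 3.2.** *Fix $\lambda\ge1$. W.h.p., every unpooling sequence for $G$ of depth $\log N+s\le\lambda\log N$ and width $D$ satisfies*
$$\Big(d-1-\delta\big(s/\log D\big)\Big)\log D\ \ge\ \Big(\frac d2-1\Big)\log N-O(\log\log N).$$

Since $\delta(x)\ge1-\frac{d-1}dx$, cubic graphs require $D\ge2^{-2s/3}\sqrt N/(\log N)^{O(1)}$. These bounds concern the possible outputs of the layers, so they hold for all network parameters.

### 3.2 A Nearly Matching Construction

**Theorem 3.3.** *There are $C$ and $k_0$, depending only on $d$, such that for each fixed integer $k\ge k_0$, w.h.p. $G$ has an unpooling sequence of depth at most $(\alpha k+C)\log N$ and width at most $N^{\alpha+Ck^2(d-1)^{-k}}$.*

Together, these theorems give our main result.

**Corollary 3.4.** *There are $c,C>0$, depending only on $d$, such that for each fixed $\lambda\ge1$, w.h.p.*
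$$N^{\alpha+c\kappa^{-\lambda}}\ \le\ \Delta_{\lceil\lambda\log N\rceil}(G)\ \le\ N^{\alpha+C\lambda^2\kappa^{-\lambda}}.$$
*For $L=L(N)\ge\log N$, we have $\Delta_L(G)=N^{\alpha+o(1)}$ w.h.p. if and only if $L/\log N\to\infty$.*

The last statement identifies the cause of the trade-off.

**Proposition 3.5.** *Suppose that split nodes need neither link their children nor select an edge. Then for each fixed $\eta>0$, w.h.p. $G$ can be generated with depth $\log N+O(\log\log N)$ and width at most $N^{\alpha+\eta}$. With the connectivity rule, this depth w.h.p. requires width $N^{1/2-o(1)}$.*

## 4 CONCLUSION AND LIMITATIONS

We determined how far the expressivity theorem for unpooling can be strengthened toward low-degree intermediate graphs when the target is a random regular graph. At minimum depth, only a constant factor can be gained. At logarithmic depth, the exponent approaches the twin-width exponent at an exactly determined exponential rate, without reaching it.

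The results have some limitations. First, Theorem 3.3 uses expansion and local sparsity, and we do not prove it for all graphs of bounded degree. Second, a factor $O(\lambda^2)$ remains in the excess exponent. Third, the results are asymptotic, with large constants, and do not show that training finds our sequences.

## References

- N. Alon and J. Spencer (2016). *The Probabilistic Method*, 4th ed. Wiley.
- B. Bollobás (1980). A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European J. Combin.* 1.
- B. Bollobás (1988). The isoperimetric number of random regular graphs. *European J. Combin.* 9.
- É. Bonnet, C. Geniet, E. J. Kim, S. Thomassé and R. Watrigant (2021). Twin-width II: small classes. *SODA*.
- É. Bonnet, E. J. Kim, S. Thomassé and R. Watrigant (2022). Twin-width I: tractable FO model checking. *J. ACM* 69.
- A. Broder, A. Frieze and E. Upfal (1994). Existence and construction of edge-disjoint paths on expander graphs. *SIAM J. Comput.* 23.
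- P. Erdős and P. Tetali (1990). Representations of integers as the sum of $k$ terms. *Random Structures Algorithms* 1.
- H. Finner (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20.
- L. Gottesbüren, N. Maas, D. Rosch, P. Sanders and D. Seemaier (2025). Linear-time multilevel graph partitioning via edge sparsification. arXiv:2504.17615.
- Y. Guo, D. Zou and G. Lerman (2022). An unpooling layer for graph generation. arXiv:2206.01874.
- K. Hendrey, S. Norin, R. Steiner and J. Turcotte (2023). Twin-width of sparse random graphs. arXiv:2312.03688.
- F. T. Leighton, B. Maggs and S. Rao (1994). Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica* 14.
- G. Mertzios, O. Michail, G. Skretas, P. Spirakis and M. Theofilatos (2021). The complexity of growing a graph. arXiv:2107.14126.
- J. Stallings (1983). Topology of finite graphs. *Invent. Math.* 71.

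# SUPPLEMENTARY MATERIALS

Section A relates pooling to unpooling, §B proves the lower bounds, §C gives the construction, and §D derives the remaining statements.

## A POOLING AND UNPOOLING

The next two lemmas are versions of Lemma D.1 and Theorem 3.2 of Guo et al. We add the safety condition because an edge selected by both ends must produce four edges.

**Lemma A.1.** *The input of a layer is a pooling of its output. Every safe pooling is reversed by some layer.*

*Proof.* By rules 2 and 3, two children of one node are at distance at most two. Two distinct input nodes are adjacent exactly when some of their children are. This proves the first claim.

For the second, let adjacent pairs be linked. Let each other pair select the edge leading to the image of its witness. By safety, no edge is selected twice. On a selected edge, choose at the opposite end the children adjacent to both members of the pair. This set is nonempty, and at most one required edge is missing, which rule 3 supplies. On an unselected edge, every nonempty pattern is complete bipartite or is such a pattern plus one edge. The latter case is needed only when both ends are split. ∎

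**Lemma A.2.** *Disjoint connected sets of at most $F$ nodes can each be reduced to one node, simultaneously, by $\lceil\log F\rceil$ safe poolings.*

*Proof.* Root a spanning tree of each set. Pair a deepest leaf with a sibling if it has one, using their parent as witness. Otherwise pair it with its parent. Delete the pair and repeat until at most one node remains. A witness is shallower than both members of its pair, so the pooling is safe. It turns a connected set of size $x$ into one of size $\lceil x/2\rceil$. Iterate. ∎

## B PROOFS OF THE LOWER BOUNDS

### B.1 Describing a Graph by Its Poolings

An unpooling sequence of depth $L$ and width $D$ gives partitions $\mathcal P_0,\dots,\mathcal P_L$ of $V$, from singletons to $\{V\}$. Each quotient $G_t=G/\mathcal P_t$ has maximum degree at most $D$, and $G_{t+1}$ is a pooling of $G_t$. Note that $|\mathcal P_t|\le2^{L-t}$ and that its parts have size at most $2^t$.

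There are $N^{dN/2}2^{-O(N)}$ labelled $d$-regular graphs (Bollobás, 1980), and each isomorphism class contains at most $N!$ of them. Hence, for any fixed decoding scheme, w.h.p. every description of $G$ up to isomorphism has at least
$$(d/2-1)N\log N-O(N)\tag{1}$$
bits.

**The partitions.** Place the nodes at leaves of a complete binary tree of height $L$, so that the subtrees of height $t$ give $\mathcal P_t$. Renumber the nodes from left to right. Every part is now an interval. The partitions can be described in $2^L$ bits by marking the occupied leaves. They can also be described in $O(N\log L)$ bits by recording when each two consecutive nodes first share a part.

**The edges.** Perform the $N-1$ merges one at a time, in order of time and then from left to right. Merge $i$ forms $A_i=A_i'\cup A_i''\in\mathcal P_{t_i}$. For each edge of the current quotient, maintain one representative edge of $G$. Initially every edge represents itself. Define $e_i=u_iv_i$, with $u_i\in A_i'$, as follows.

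- If $A_i'$ and $A_i''$ are adjacent, $e_i$ is the representative between them. Put $W_i=\{v_i\}$.
- Otherwise let $W_i$ be a common neighbor in the current quotient. Let $e_i$ and $e_i'$ be the representatives from $A_i'$ and $A_i''$ to $W_i$. Keep $e_i'$ after the merge.

In both cases discard $e_i$, and resolve other repeated edges arbitrarily. The edges $e_i$ are distinct, and $e_i'\notin\{e_1,\dots,e_i\}$. Call the other $\beta=(d/2-1)N+1$ edges of $G$ *free*.

Given the partitions and the free edges, we describe $e_{N-1},\dots,e_1$ in this order. In the first case we name two nodes of $A_i$. In the second, $e_i'$ is one of at most $d|A_i|$ known edges meeting $A_i''$. We name it, then $u_i$, and then the difference between $v_i$ and the end of $e_i'$ in $W_i$. This difference has absolute value less than $|W_i|$. With a self-delimiting code for integers, $e_i$ costs at most
$$\log|W_i|+O\big(\log|A_i|+\log\log(4|W_i|)\big)\tag{2}$$
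bits.

### B.2 Proof of Theorem 3.1

W.h.p. $G$ is connected, so Lemma A.2 gives a sequence of depth $\lceil\log N\rceil$. Now consider any sequence with $2^L=O(N)$. The degrees in $G_t$ are at most $\min(d2^t,2^{L-t})\le\sqrt{d2^L}$, which proves the upper bound.

For the lower bound put $t=\lceil\log D\rceil\le L$. Describe the partitions in $O(N)$ bits. Given $G_{j+1}$, the graph $G_j$ costs four bits per edge and one bit per node of $G_{j+1}$. Thus $G_t$ costs $O(\sum_{j>t}D2^{L-j})=O(N)$ bits.

Knowing $G_t$ confines the edges of $G$ to $O(D2^{L-t}4^t)=O(ND^2)$ pairs. By $\binom x\beta\le(ex/\beta)^\beta$, the free edges cost $2\beta\log D+O(N)$ bits. By (2), the remaining edges cost $O(\sum_jj2^{L-j})=O(N)$ bits. Comparison with (1) gives $2\log D\ge\log N-O(1)$. ∎

### B.3 Proof of Theorem 3.2

Let $L=\log N+s\le\lambda\log N$, $w=\log D$ and $K=\lceil\log^3N\rceil$. Since $\sum_i|A_i|\le NL$, at most $NL/x$ merges form a part larger than $x$. Consequently, the maximal parts of size at most $x$, taken over all times, partition $V$ into at most $1+NL/x$ sets.

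**Lemma B.1.** $\sum_i\log|W_i|\le Nw\,\big(1-\delta(s/w)\big)+O(N\log\log N)$.

*Proof.* Let $C_t(v)$ be the part of $\mathcal P_t$ containing $v$. Let $\tau(v)$ be the first $t$ with $|C_t(v)|>K$. Call merge $i$ *small* if $|A_i|\le K$. We first set aside four classes of merges.

1. *Merges that are not small.* There are at most $NL/K$.

2. *Merges with $|W_i|>DK$.* Here $A_i$ is adjacent in $G_{t_i}$ to a part larger than $DK$. At each time there are at most $N/(DK)$ such parts, each with at most $D$ neighbors. This gives at most $NL/K$ merges.

3. *Merges with $\tau(u_i)>s+2\log K+1$.* At time $\lceil s+2\log K\rceil$ there are at most $N/K^2$ parts. So at most $N/K$ nodes have such a value of $\tau$.

4. *Merges where $v=v_i$ satisfies $|C_t(v)|>K^22^{t-\tau(v)+1}$ for some $t\ge\tau(v)$.* Fix $t$ and a part $C\in\mathcal P_t$ containing a node with this property at time $t$. Let $j\le t$ be the largest integer with $K^22^j<|C|$. Every such node of $C$ has $\tau(v)>t-j$. As $C$ is a union of at most $2^j$ parts of $\mathcal P_{t-j}$, it has at most $K2^j<|C|/K$ such nodes. In total there are at most $NL/K$ of them.

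The edges $e_i$ are distinct, so each node occurs in at most $d$ of them. The four classes therefore contain $O(NL/K)$ merges and contribute $O(N)$ to the sum.

For any other merge, $t_i+1\le\tau(u_i)$ and $W_i\subseteq C_{t_i}(v_i)$. Hence $\log|W_i|\le2\log K+(\tau(u_i)-\tau(v_i))_+$. With $\tau'=\min(\tau,s)$, this gives
$$\log|W_i|\le\min\big\{w,(\tau'(u_i)-\tau'(v_i))_+\big\}+O(\log K).\tag{3}$$

Choose $\xi$ uniformly from $[0,w)$. Consider the thresholds $\xi,\xi+w,\xi+2w,\dots$ that are less than $s$. Their number $k$ is $\lfloor s/w\rfloor$ or $\lceil s/w\rceil$ and has mean $s/w$, so $\mathbb E\,\delta(k)=\delta(s/w)$. The *level* of $v$ is the number of thresholds below $\tau'(v)$. A small merge *descends* if $u_i$ has a higher level than $v_i$. The minimum in (3) equals $w$ times the probability that merge $i$ descends. It suffices to show that, for every $\xi$, at most $(1-\delta(k))N+z$ merges descend, where $z=1+NL/K$.

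Let $N_j$ count the nodes of level at most $j$. Let $M_j$ count the descending merges whose $u_i$ has level at most $j$, so $M_0=0$. The level is constant on each maximal part of size at most $K$. There are at most $z$ such parts, and one of size $x$ contains exactly $x-1$ merges. Thus at least $N_j-z$ small merges have $u_i$ at level at most $j$, and at most $N-N_j$ have $u_i$ at a higher level.

Now count edge ends at nodes of level at most $j$. They include the ends $(e_i,u_i)$ of at least $N_j-z$ small merges. They also include the ends $(e_i,v_i)$ of the merges counted by $M_{j+1}$. All these are distinct, so
$$M_{j+1}\le(d-1)N_j+z.$$
Put $\eta=N-M_k$. From $M_k\le M_j+N-N_j$ we get $N_j\le M_j+\eta$. Therefore
$$M_{j+1}+\eta\le(d-1)(M_j+\eta)+\eta+z.$$
Induction gives $N=M_k+\eta\le(\eta+z)/\delta(k)$, as required. ∎

**Proof of Theorem 3.2.** We may assume $D\le\sqrt N$, since $\delta\le1$. Call the maximal parts of size at most $DK$ *blocks*, and order them by the last time at which they are parts.

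At the last time of a block $B$, each later block is a union of current parts. So $B$ is adjacent to at most $D$ later blocks. There are therefore at most $D+NL/K$ adjacent pairs of blocks, which we list in $O(N)$ bits. The list confines the edges of $G$, including those inside blocks, to $O(N(DK)^2)$ pairs. The free edges then cost $2\beta w+O(N\log\log N)$ bits.

The partitions cost $O(N\log\log N)$ bits. So do the error terms in (2), by concavity and $\sum_i|A_i|\le NL$. By Lemma B.1, the whole description has length at most
$$(d-2)Nw+Nw\big(1-\delta(s/w)\big)+O(N\log\log N).$$
Comparison with (1) concludes the proof. ∎

## C PROOF OF THE UPPER BOUND

Throughout, $k$ is large in terms of $d$, and $N$ is large in terms of $k$. Constants in $O(\cdot)$ depend only on $d$, and those in $O_k(\cdot)$ may also depend on $k$. We write $e(U)$ for the number of edges inside $U$ and $\partial U$ for the set of edges leaving $U$.

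### C.1 Properties of the Random Graph

There are $h,\gamma>0$, depending only on $d$, such that the following hold w.h.p. for any fixed $R$ and any given $\ell^*=O(\log N)$.

- **(P1)** $|\partial U|\ge h|U|$ whenever $|U|\le N/2$.
- **(P2)** $e(U)\le\frac76|U|$ whenever $|U|\le\gamma N$.
- **(P3)** Every ball of radius $R$ induces a graph with at most one cycle.
- **(P4)** At least half of the non-backtracking walks on $\ell^*$ nodes are paths whose $2R$-neighborhoods induce trees.

Property (P1) is due to Bollobás (1988). The others are standard calculations in the configuration model, which is simple with probability bounded away from zero. For (P2), the expected number of violating sets of size $x$ is at most $(O(x/N)^{1/6})^x$. For (P3), the expected number of subgraphs of bounded size with more edges than nodes is $o(1)$. For (P4), exposing a walk and its neighborhood takes $O_R(\log N)$ pairings, so a collision has probability $o(1)$, and Markov's inequality applies.

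Consider a graph on $N'\le N$ nodes with maximum degree at most $d$ and edge expansion at least $h/2$. The *lazy walk* crosses each incident edge with probability $1/(2d)$ and otherwise stays. By Cheeger's inequality, we can fix $T=O(\log N)$ so that, in every such graph, all transition probabilities over $T$ or more steps lie in $[\frac1{2N'},\frac2{N'}]$.

Choose an integer $C_1\ge4$ with $(1+h/(2d))^{C_1-3}>d^3$, and set
$$\ell=C_1k,\qquad\rho=\lceil k/3\rceil,\qquad R=10\ell,\qquad\ell^*=4T+4.$$

### C.2 Reserving Paths

A *segment* is an oriented path whose $\rho$-neighborhood induces a tree. Two segments *conflict* if their $\rho$-neighborhoods meet. A segment is *long* if it has $\ell^*$ nodes and *short* if it has $\ell$ nodes. The last node of a short segment is its *site*. Let $n\le N/\log^3N$ be an integer tending to infinity, to be specified in §C.3.

**Lemma C.1.** *There is a conflict-free family of $2n$ long segments and some short segments, whose union $X$ has $O(k^2(d-1)^{-k}N)$ nodes, with the following property. Every node outside the long segments has a path of length $k$ to a site. This path avoids the long segments and meets the segment of that site only at the site.*

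*Proof.* Using (P4), greedily choose $2n$ long segments whose $2R$-neighborhoods induce disjoint trees. Each choice excludes an $O_k(\log^2N/N)$ fraction of the walks, so this is possible. Let $Y$ be their union.

Let $v\notin Y$ and consider its ball of radius $R$. If the ball meets $Y$, it is a tree and only one branch at $v$ meets $Y$. Otherwise, by (P3), at most two edges at $v$ lie on or lead to a cycle of the ball. In both cases some edge at $v$ is a bridge of the ball whose far side is a complete $(d-1)$-ary tree $\mathcal T_v$ avoiding $Y$. Measure depth in $\mathcal T_v$ from $v$.

The *candidates* of $v$ are the $(d-1)^{k+\ell-2}$ paths in $\mathcal T_v$ that climb from depth $k+\ell-1$ to depth $k$. The $2\rho$-neighborhood of a candidate lies in a single subtree rooted at depth $k-2\rho$. In particular, candidates are short segments that conflict with no long segment.

Choose $\mu=\Theta(k)$ with $e^{-\mu/4}\le d^{-3R}$. Independently activate each short segment that conflicts with no long segment, with probability $\mu(d-1)^{-(k+\ell-2)}$. Keep the active segments that conflict with no other active segment. We consider two bad events for each $v\notin Y$.

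*No candidate of $v$ is kept.* A subtree rooted at depth $k-2\rho$ contains $x=\mu(d-1)^{2\rho-k+1}$ active candidates in expectation. A given candidate conflicts with $O(\mu\ell^2(d-1)^{2\rho-k})$ other active segments in expectation. Both quantities are below $\frac14$ for large $k$. So, with probability at least $x/2$, the subtree has exactly one active candidate and that candidate is kept.

Any segment that affects this event meets the subtree and lies in the ball. Being a path, it meets at most two of the subtrees. Finner's inequality (1992) states that $\Pr(\bigcap E_j)\le\prod\Pr(E_j)^{1/2}$ when the events are functions of independent variables, each affecting at most two events. Hence the bad event has probability at most $e^{-\mu/4}$.

*More than $18d\mu$ active segments have their site within distance $k$ of $v$.* The mean is at most $3d\mu$, so Chernoff's bound gives probability at most $2^{-18d\mu}$.

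Each bad event has probability at most $d^{-3R}$ and is mutually independent of all but $2d^{2R+1}$ others. Since $e\,d^{-3R}(2d^{2R+1}+1)\le1$, the Lovász local lemma (Alon and Spencer, 2016) gives an outcome with no bad event.

A kept candidate of $v$ supplies the required path inside $\mathcal T_v$. Every site $z$ is within distance $k$ of at least $(d-1)^{k-1}$ nodes outside $Y$, as seen in $\mathcal T_z$. Double counting gives at most $18d\mu(d-1)^{1-k}N$ short segments. Together with $|Y|=o(N)$, this bounds $|X|$. ∎

From now on, segments and sites are those of this family. Fix $\varepsilon=C_2k^2(d-1)^{-k}$, with $C_2$ depending only on $d$, so that $d|X|\le2\gamma\varepsilon N$. A *route* is a path of positive length that ends at a site and otherwise avoids $X$.

**Lemma C.2.**

*(a) For $U\subseteq V\setminus X$, at most $(d/2+\varepsilon)|U|$ edges have one end in $U$ and the other in $U\cup X$.*

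*(b) In $G-X$, at least $h|U|/2$ edges leave each set $U$ with $|U|\le N/2$.*

*(c) Every node outside $X$ starts a route of length at most $2k$.*

*Proof.* Each edge leaving a segment leads into a tree formed by nodes at distances $1,\dots,\rho$ from that segment. These trees are disjoint and avoid $X$. Let $U\subseteq V\setminus X$ be connected, with $j$ edges to $X$. If $j\ge2$, then $U$ crosses $j$ of these trees from top to bottom. So either $j\le|U|/\rho$, or $j=1$ and $U$ is a subtree of one of them.

(a) If $|U|>\gamma N$, the count is at most $(d|U|+d|X|)/2\le(d/2+\varepsilon)|U|$. Otherwise treat each component of $U$ separately. In the first alternative, (P2) bounds the count by $(\frac76+\frac1\rho)|U|\le\frac32|U|$. In the second, the count is $|U|$.

(b) Again we may take $U$ connected. In the first alternative, $j\le|\partial U|/2$ by (P1), as $\rho\ge2/h$. In the second, $j=1$ and $|\partial U|\ge2$. Thus at least half of $\partial U$ survives in $G-X$.

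(c) By descending one of the trees if necessary, we reach in at most $\rho$ steps a node at distance at least $\rho$ from $X$. Follow its path from Lemma C.1. If this path met a segment other than its final one after $i$ steps, then $i\ge\rho$ and $k-i>2\rho$. This contradicts $3\rho\ge k$. ∎

For the first node of each short segment and both ends of each long segment, fix a neighbor outside $X$, called its *anchor*. All anchors are distinct.

**Lemma C.3.** *The short segments can be arranged into exactly $n$ rooted trees, each with $O_k(N/n)$ segments. Every non-root segment has a route of length less than $\ell$ from its anchor to the site of its parent.*

*Proof.* Draw an arc between two short segments whenever there is such a route. Let $\mathcal A$ be a nonempty set of short segments with no outgoing arc. Let $B$ be the set of nodes within distance $\ell-1-2k$ of their anchors in $G-X$.

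By Lemma C.2(c), every node of $B$ is within distance $2k$ of a site of $\mathcal A$. So $|B|\le d^{2k+1}|\mathcal A|$. By Lemma C.2(b) and the choice of $C_1$, either $|B|>d^{2k+1}|\mathcal A|$ or $|B|>N/2$. Hence $|\mathcal A|=\Omega_k(N)$.

There are therefore $\Omega_k(N)$ short segments and only $O_k(1)$ strong components without outgoing arcs. Choose a root in each such component and a spanning forest directed toward the roots. Its in-degrees are $O_k(1)$. Repeatedly detach a lowest subtree with at least $2N/n$ segments. This gives at most $n/2+O_k(1)$ trees of size $O_k(N/n)$. Delete further arcs to obtain exactly $n$. ∎

We call these trees *pieces*. The *base* of a piece is the site of its root, and its *gate* is a fixed neighbor of the base outside $X$. Allot two long segments to each piece. A piece *owns* the nodes of its short and long segments. Each node outside $X$ is owned by one fixed piece that has a site within distance $k$ of it.

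### C.3 Folds, Hubs and Ports

**Parameters.** Put $b=\lceil1/\varepsilon\rceil$ and $a=\lceil(d/2+\varepsilon)b\rceil$. A *label* is an element of the group $\Lambda=(\mathbb Z_2^r)^{[a]\times[b]}$. Let $m=|\Lambda|$, and let $S$ be the set of labels in which at least $b(b-1)$ of the $ab$ coordinates are zero. Then
$$|S|=\Theta_k(m^\theta),\qquad\theta=1-\frac{b-1}a=1-\frac2d+O(\varepsilon).$$
Set $n=km|S|$, with $r$ as large as possible subject to $n\le N/\log^3N$. Then $n=\Theta_k(N/\log^3N)$, so each piece owns $O_k(\log^3N)$ nodes. Moreover,
$$|S|\le N/m=N^{\theta/(1+\theta)+o(1)}\le N^{\alpha+O(\varepsilon)}.\tag{4}$$

**Roles.** Let $\pi$ be a uniformly random bijection from the pieces to the set of *roles* $\Lambda\times S\times[k]$. The piece with role $(y,\sigma,j)$ has label $y$ and two *successors*:

- the next piece with label $y$, in a fixed cyclic order of $S\times[k]$;
- the piece with role $(y+\sigma,\sigma,j)$.

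Both successor maps are permutations. They do not change if all labels are translated by the same element.

**Routes.** We use random walks for routing, as do Broder et al. (1994). For every ordered pair $(u,u')$ outside $X$, sample a lazy walk of $2T$ steps in $G-X$ from $u$, conditioned to end at $u'$. Shorten it to a path. These samples are independent of each other and of $\pi$.

Consider the $i$-th long segment of a piece, for $i=1,2$. We route its first anchor to the base of that piece, and its last anchor to the base of the $i$-th successor. Each route follows the sampled path to the gate and then steps to the base, so its length is at most $2T+1$. Non-root short segments use the routes of Lemma C.3.

For every $\pi$, w.h.p.
$$\text{each node lies on }O(\log N)\text{ of these routes.}\tag{5}$$
To see this, let $Q$ be the symmetric transition matrix of the lazy walk. The conditioned walk is at $x$ at time $t$ with probability $Q^t(u,x)Q^{2T-t}(x,u')/Q^{2T}(u,u')$. This is at most $4Q^t(u,x)$ for $t\le T$, and at most $4Q^{2T-t}(x,u')$ for $t\ge T$. Each anchor is used once and each gate four times. So the expected number of walks through $x$ is $O(T)$, and Chernoff's bound applies. The short routes add only $O_k(1)$ at each node.

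**The folding map.** Suppose a segment reads $x_1,x_2,\dots$ from an end whose route is $w_0,\dots,w_t$, where $w_0$ is the anchor. Define $f(x_i)=w_i$ for $1\le i\le t$. Let $f$ fix all other nodes, and let $V'$ be its set of fixed points. Sites and nodes outside $X$ are fixed, so $f(V)=V'$. Let $G'$ be the graph on $V'$ obtained by identifying each $v$ with $f(v)$.

The fixed nodes of a segment form a path, its *core*. The core of a short segment contains its site, and the core of a long segment has at least two nodes. In $G'$, each folded end of a core is adjacent to the site at which its route ends.

The *port* of a piece is the last core node of its second long segment. The *hub* $H_y$ consists of all core nodes owned by pieces of label $y$, except the ports. We record two facts.

- **Each hub is connected in $G'$.** The short cores of a piece are joined through its rooted tree. Both long cores are attached to its base, and the first also reaches the base of the next piece with that label.
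- **The port with role $(y,\sigma,j)$ has neighbors in $H_y$ and $H_{y+\sigma}$.** These are the preceding core node and the base of the second successor.

### C.4 Labelling the Nodes

**Lemma C.4.** *There is an outcome of §C.3 satisfying (5), and a map $\phi:V\to\Lambda$, such that:*

*(a) $\phi\circ f=\phi$, and each core node has the label of its owner;*

*(b) $\phi(u)-\phi(v)\in S$ for every edge $uv$ of $G$;*

*(c) each label is used at most $F=(N/m)(\log N)^{O_k(1)}$ times.*

*Proof.* Take $b$ copies of each edge that has an end outside $X$. By Lemma C.2(a) and Hall's theorem, each copy can be assigned to an end outside $X$ so that no node receives more than $a$ copies. The assignment is a bipartite multigraph between edges and nodes, with maximum degree at most $a$. By Kőnig's theorem it has a proper edge coloring with $a$ colors.

Let $p_i(v)$ be the other end of the edge assigned to $v$ in color $i$, or $v$ if there is none. Then $p_i$ fixes $X$, and each edge with an end outside $X$ has the form $\{v,p_i(v)\}$ for $b$ values of $i$. We fix these maps before the random choices of §C.3.

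Consider $q_i=f\circ p_i$ on $V'$. In each component of its functional graph choose a node $o$ on the cycle. The *height* of a node is the number of steps it needs to first reach $o$. For $j\in[b]$, let $g_{ij}(v)$ be the first node among $v,q_i(v),q_i^2(v),\dots$ whose height is congruent to $j$ modulo $b$. If there is none, let it be $o$. Then $g_{ij}(v)$ is reached within $2b$ steps. Also, $g_{ij}(v)=g_{ij}(q_i(v))$ unless $j$ is congruent to the height of $v$.

Let $\psi(v)$ be the label of the owner of $v$, and define
$$\phi(v)_{ij}=\psi\big(g_{ij}(f(v))\big)_{ij}.$$

(a) This holds because $f\circ f=f$ and core nodes are fixed by $f$ and by every $q_i$.

(b) If $u\notin X$ and $v=p_i(u)$, then $f(v)=q_i(u)$. So $\phi(u)$ and $\phi(v)$ agree in at least $b-1$ coordinates of row $i$. This settles every edge with an end outside $X$. Every other edge lies on a segment. If both its ends are folded, its image is a route edge, which has an end outside $X$. If neither is folded, the labels are equal. If exactly one is folded, its image joins a core to a site of the same piece or of a successor. The difference of labels is then in $S$.

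(c) Fix the sampled walks, leaving only $\pi$ random. For $v\in V$ and $\mathbf t\in\{0,\dots,2b\}^{[a]\times[b]}$, define
$$\Phi(v,\mathbf t)_{ij}=\psi\big(q_i^{t_{ij}}(f(v))\big)_{ij}.$$
Then $\phi(v)=\Phi(v,\mathbf t)$ for some $\mathbf t$. Translating the labels of all pieces preserves $f$ and translates $\Phi(v,\mathbf t)$. Hence $\Phi(v,\mathbf t)$ is uniform on $\Lambda$.

We obtain concentration by the disjointness argument of Erdős and Tetali (1990). For each $i$, list the first $4b+2$ nodes of the sequence $v,f(v),p_if(v),fp_if(v),\dots$. Let $I(v)$ consist of the owners of the listed nodes and their successors. Then $|I(v)|\le c$ for some $c=O_k(1)$. The value $f(x)$ is determined by the owner of $x$ and its successors. So any bijection agreeing with $\pi$ on $I(v)$ gives the same $I(v)$ and the same $\Phi(v,\cdot)$.

Fix a label $y$. A *certificate* is a triple $(v,\mathbf t,\pi'|_{I(v)})$ arising from a bijection $\pi'$ for which $\Phi(v,\mathbf t)=y$. It *holds* if $\pi$ extends its partial map. For fixed $(v,\mathbf t)$, the certificates are mutually exclusive and their probabilities sum to $1/m$. One that prescribes $x$ values has probability at least $n^{-x}$. Thus the sum of $n^{-x}$ over all certificates is at most $\nu=(2b+1)^{ab}N/m$.

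Let $J=\lceil e^22^c\nu\rceil$. By (4), $cJ\le n/2$. Any $J$ certificates with disjoint domains, prescribing $x$ values in total, hold together with probability at most $(2/n)^x$. So the probability that some $J$ such certificates hold is at most
$$(2^c\nu)^J/J!\le e^{-J}.$$
As $J$ grows polynomially in $N$, w.h.p. this happens for no $y$. Fix such an outcome that also satisfies (5).

By (5), preimages of nodes under $f$ have size $O(\log N)$. Preimages under $p_i$ have size at most $d+1$. Each piece owns $O_k(\log^3N)$ nodes, so it belongs to $(\log N)^{O_k(1)}$ of the sets $I(v)$. Among the sets $I(v)$ with $\phi(v)=y$, a maximal disjoint family has fewer than $J$ members. Its union has at most $cJ$ pieces and meets every such set. This proves (c). ∎

### C.5 Proof of Theorem 3.3

We give a sequence of safe poolings. In Steps 1–3 only nodes with equal labels are merged, so all degrees are at most $dF$.

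**Step 1. Folding.** Leighton et al. (1994) prove the following. If paths have length at most $x$ and each edge lies on at most $x'$ of them, then one packet can be sent along each path in $O(x+x')$ steps, with at most one packet per edge and direction in each step. By (5), our routes have such a schedule with $O(\log N)$ steps.

When a packet moves from $w_{i-1}$ to $w_i$, merge $x_i$ into the node containing $w_i$. The node containing $w_{i-1}$ is a common neighbor: it contains $x_{i-1}$, or the anchor if $i=1$.

To make these merges disjoint and safe, properly color $G$ with $d+1$ colors. Replace each step by $d$ poolings for each color. In them, only nodes of $V'$ with that color absorb their arrivals, one at a time. The witnesses have other colors and are idle. After $O(\log N)$ poolings we have $G'$.

**Step 2. Forming hubs.** By Lemma A.2, all hubs are contracted in $\lceil\log F\rceil$ poolings.

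**Step 3. Absorbing the other nodes.** In $G'$ with the ports deleted, every node is within distance $k$ of a hub. Indeed, the remaining nodes of long segments are in hubs. For any other node, the image under $f$ of its path from Lemma C.1 avoids the long segments.

Wave $j=1,\dots,k$ absorbs the nodes at distance $j$, together with the ports of index $j$, into the hubs of their labels. Let $v$ be a node at distance $j$ with label $y$. After the earlier waves it is adjacent to some hub $H_{y'}$. By Lemma C.4(b), $y'-y\in S$. Assign $v$ to the port with role $(y,y'-y,j)$. A port and the nodes assigned to it form a *group*. All members of this group are adjacent to $H_{y'}$, and its port is also adjacent to $H_y$.

The groups with label $y$ have total size at most $F$. Round their sizes up to powers of two. In decreasing order of size, place them on the leaves of disjoint complete subtrees of a binary tree of height $\lceil\log 2F\rceil$. Merge upward along this tree, for all $y$ at once, while the hubs stay idle. A merge inside a group has the corresponding hub $H_{y'}$ as a witness. Any other merge joins two unions of whole groups, each containing a port, and has $H_y$ as a witness. Finally, merge the resulting node with its neighbor $H_y$. The wave takes at most $\log F+3$ safe poolings.

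**Step 4. Pooling the hubs.** One node now remains for each label. By Lemma C.4(b) and the ports, distinct labels are adjacent exactly when their difference is in $S$. Erase the $\log m$ bits of the labels one at a time. Each pooling merges adjacent pairs, because $S$ contains every single-bit label. Each quotient is a Cayley graph of degree at most $|S|$.

**Summary.** By (4) and Lemma C.4(c), the width is at most $N^{\alpha+O(\varepsilon)}$. Since $k\varepsilon=O(1)$, the depth is at most
$$O(\log N)+(k+1)(\log F+3)+\log m\le(\alpha k+O(1))\log N.$$
Lemma A.1 turns these poolings into an unpooling sequence. ∎

## D PROOFS OF THE REMAINING STATEMENTS

**Proof of Corollary 3.4.** Consider a sequence of depth $\log N+s\le\lceil\lambda\log N\rceil$ and width $D$. Theorem 3.2, applied with $\lambda+1$, first gives $\log D\ge(\alpha-o(1))\log N$. Hence $s/\log D\le\lambda/\alpha$ for large $N$. Since $\delta(x)\ge(d-1)^{-x-2}$, a second application gives
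$$\frac{\log D}{\log N}\ge\alpha\big(1+(d-1)^{-3}\kappa^{-\lambda}\big)-o(1).$$
This proves the lower bound.

For the upper bound, apply Theorem 3.3 with $k=\lfloor(\lambda-C)/\alpha\rfloor$, where $C$ is the constant of that theorem. If this is less than $k_0$, then $\lambda$ is bounded, and the trivial width bound $N$ suffices after enlarging the constant.

Performing the merges of a width-$D$ sequence one at a time keeps all degrees at most $2D$. The lower bound of Hendrey et al. on sparse twin-width therefore gives $\Delta_L(G)\ge N^{\alpha-o(1)}$ w.h.p., for all $L$. If $L/\log N\to\infty$, our upper bound applies for every fixed $\lambda$, so the exponent tends to $\alpha$. Otherwise $L/\log N$ is bounded along a subsequence, where our lower bound keeps the exponent away from $\alpha$. ∎

**Proof of Proposition 3.5.** Without the connectivity rule, the proof of Lemma A.1 shows that a layer can reverse the merging of any disjoint pairs. Take $\phi$ from Lemma C.4, with $k$ large in terms of $\eta$. Merge the nodes of each label directly in $\lceil\log F\rceil$ rounds, and then apply Step 4. The depth is $\lceil\log F\rceil+\log m=\log N+O_k(\log\log N)$, and the width is at most $N^{\alpha+\eta}$. The last claim follows from Theorem 3.2 and $\delta(x)\ge1-x$. ∎
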